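# The Backlog Price of Service Constraints in Steerable Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study queueing networks that must remain stable while keeping the frequencies of buffer events, such as underflow, overflow or a node being awake, below given targets. We assume that increments are bounded and that the events and the dynamics depend on the levels of $k$ buffers up to a fixed threshold. We also assume that these buffers are *steerable*: they can be moved between any two states in expected time proportional to the distance. Then every feasible target can be met within $\epsilon$ with backlog $O(\epsilon^{-(k+2)}\log(1/\epsilon))$. In a strictly stabilizable controlled random walk whose empty state is reachable, a throughput optimal policy achieves this without knowing the arrival law, and unconstrained buffers do not enter the exponent. The exponent is optimal up to an additive constant: for $k\ge6$, the worst case over networks with fixed model constants is $\Omega(\epsilon^{-(k-4)})$. For sleep time maximization, we give fixed networks with exponent at least $k/2-1$. If steerability is weakened to stabilizability, the required backlog can be a tower of exponentials in $1/\epsilon$.

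## I. Introduction

The MaxWeight policy of Tassiulas and Ephremides [1] stabilizes a network throughout the interior of its capacity region without knowing the arrival rates. Applications ask for more than stability. A video stalls when its playout buffer runs low, a receiver may have little room for data, and a battery powered relay can sleep only while its queues are empty. Each of these requirements limits the fraction of time that certain buffers spend at certain levels.

Kasparick and Wunder [2] posed the problem of combining such service constraints with throughput optimality in multihop networks. They derive scheduling weights from a cost function and measure the resulting queue outage and idle time by simulation. Their work leaves three questions open. Which service levels are compatible with stability? Can a throughput optimal policy attain all of them? How much backlog does this take?

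The difficulty is that service costs are bounded, so they do not discourage long queues. A good policy may build long queues on purpose, for example to let a relay sleep between large batches. Batches at different nodes can then be nested on widely separated time scales, with no evident limit on their size.

### A. Contributions

Our main tool is a compression theorem (Theorem 1). In a steerable system with $k$ buffers and bounded increments, the time averages of any policy over any longer horizon can be reproduced in $T$ slots, up to an error of order $(\log T/T)^{1/(k+2)}$.

This characterizes the feasible service levels by finite linear programs and gives the backlog bound of the abstract (Theorem 2). For the network model of [2] with bounded traffic, it also gives a throughput optimal policy that learns the arrival law (Theorem 3).

We then show that the worst-case backlog exponent of steerable systems is $k+O(1)$ (Theorem 4), and that no polynomial bound holds for general systems that are merely stabilizable (Theorem 5). Finally, the idle time objective of [2] already forces an exponent linear in $k$ in a fixed network (Theorem 6).

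### B. Related Work

The policies of [2] build on the cost function approach of Meyn [3]. We use the model and the performance measures of [2], but none of its stability theorems.

When costs depend only on controls and channel states, the drift-plus-penalty method gives accuracy $\epsilon$ with backlog $O(1/\epsilon)$ under a slackness condition [4]. Sharper energy and delay tradeoffs appear in [5], [6], and underflow in processing networks is treated in [7]. None of these exponents grows with the number of buffers.

The closest work is that of Neely and Supittayapornpong [8]. They also separate a few constrained queues from many unconstrained ones and optimize over frames. Their constrained queues have a fixed finite size and are emptied by forced renewals. Here, all buffers are unbounded, and the benchmark is the set of all stable policies. Finite approximations of constrained Markov decision processes [9], [10] rest on ergodicity or growth conditions that our problem lacks. Frequencies of buffer patterns in uncontrolled systems with one or two counters are analyzed in [11].

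The proof of Theorem 1 borrows three ideas. Shortening a path by cutting and rearranging it is due to Burago [12], and was used for homogenization by Tran and Yu [13]. Treating a large counter as unconstrained in an induction goes back to Rackoff [14]. The coupling in Lemma 2 is that of Marton [15].

### C. Organization

Section II describes the model, and Section III introduces steerability and two known tools. Section IV presents the control policies and Section V the lower bounds. Section VI treats streaming and energy efficiency, and Section VII concludes. The proofs are in the appendices.

### D. Notation

We write $\|\cdot\|$ for the $l_1$ norm, $[\cdot]^+$ for the componentwise positive part, $\mathbf 1$ for the all-ones vector and $\mathbb I\{\cdot\}$ for an indicator. Logarithms are natural. The constant $C$ may change from line to line. For $T\ge3$, we put
$$\epsilon_T=(\log T/T)^{1/(k+2)}.$$

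## II. System Model

The controlled random walk (CRW) of [2] has $m$ buffers and evolves as
$$Q(t+1)=[Q(t)+B(t+1)U(t)]^++A(t+1),\qquad Q(0)=0. \tag{1}$$
The control $U(t)$ lies in a finite set of binary vectors. The pairs $(A(t),B(t))$ are i.i.d., integer valued and bounded, with $A(t)\geq 0$ and mean $(\alpha,\bar B)$. We work with a more general model, which also covers networks where an empty buffer cannot transmit.

**Definition 1.** A *buffer system* has a state $X(t)\in\mathbb N_0^k\times\mathbb Z^d$, consisting of $k$ buffers $Q(t)$ and $d$ counters, with $X(0)=0$. The control set is finite. There is an integer $K\ge1$ such that all increments of $X$ have norm at most $K$. Given the past and the current control, the law of the increment depends only on that control and on the *pattern* $(\min\{Q_i(t),K\})_{i\le k}$.

Policies are non-anticipating, and may be randomized and history dependent. A *service event* is an event determined by the current control and pattern. Its *service counter* $S_j(t)$ is the number of its occurrences in the first $t$ slots.

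Suppose that the service events in a CRW involve only $k$ of the $m$ buffers. We call these buffers *monitored*. Since (1) acts coordinatewise, the monitored buffers and the service counters form a buffer system for large enough $K$.

### A. Stability

A policy is *stable* if $\mathbb E\|Q(t)\|/t\to0$, where in a CRW all $m$ buffers are included. This is weaker than the $f$-stability of [2], which makes $Q(t)$ tight. Our benchmarks and lower bounds cover all stable policies. The policies of Section IV have the stronger property $\sup_t\mathbb E\|Q(t)\|<\infty$.

**Definition 2.** A policy *meets* a target $\sigma\in[0,1]^d$ *within* $\epsilon$ if it is stable and
$$\limsup_{t\to\infty}\mathbb E S_j(t)/t\le\sigma_j+\epsilon\quad\text{for all } j.$$
The target is *feasible* if it can be met within every $\epsilon>0$. The *backlog* of a policy is $\limsup_{N}N^{-1}\sum_{t<N}\mathbb E\|Q(t)\|$.

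## III. Preliminaries

**Definition 3.** A buffer system is *steerable* with constant $L$ if, for all $x,y\in\mathbb N_0^k$, some policy takes the buffers from $x$ to $y$ in expected time at most $L\|x-y\|$.

**Proposition 1.** *A buffer system is steerable if both of the following hold.*

*(S1) At the pattern $K\mathbf 1$, the origin is an interior point of the convex hull of the mean buffer increments.*

*(S2) There is $n_0$ such that, whenever $\|x-y\|=1$, some control sequence leads from $x$ to $y$ within $n_0$ slots with positive probability.*

*Proof.* See Appendix A. ∎

We use two known results.

**Fact 1** (Stromquist and Woodall [16]). *Given $q$ non-atomic probability measures on an interval and $\lambda\in[0,1]$, some union of at most $q$ subintervals has measure $\lambda$ under each of them.*

**Fact 2** (Hajek [17]). *Let $V(t)\ge0$ be an adapted process with $V(0)=0$ and increments bounded in absolute value by $\kappa$. Suppose that its conditional drift is at most $-\gamma<0$ whenever $V(t)>b$, where $b\ge 0$. Then $\sup_t\mathbb EV(t)\le b+C(\kappa,\gamma)$.*

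## IV. Frame-Based Control

**Theorem 1.** *Consider a buffer system that is steerable with constant $L$. For all integers $N\ge T\ge3$ and every policy, there is a second policy whose state $X'$ can be coupled with the state $X$ of the first so that*
$$\mathbb E\left\|\frac{X'(T)}T-\frac{X(N)}N\right\|\le C\epsilon_T .$$
*The constant depends only on $k,d,K,L$.*

*Proof.* See Appendix B. ∎

Let the counters be service counters, and define
$$J_T(\sigma)=\min_{\text{policies}}\Big(\big\|[\mathbb ES(T)/T-\sigma]^+\big\|+\mathbb E\|Q(T)\|/T\Big). \tag{2}$$
This is a linear program in the $O(T^{k+1})$ probabilities $\Pr\{Q(t)=x,\,U(t)=u\}$, $t<T$.

**Theorem 2.** *In a steerable buffer system, the following hold for all $T\ge3$, with constants that depend only on $k,d,K,L$.*

*(a) If $\sigma$ is feasible, then $J_T(\sigma)\le C\epsilon_T$.*

*(b) For every $\sigma$, some policy meets $\sigma$ within $(1+L)J_T(\sigma)$ and has $\sup_t\mathbb E\|Q(t)\|\le CT$.*

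*Hence $\sigma$ is feasible if and only if $J_T(\sigma)\le C\epsilon_T$ for all $T$. Every feasible target can be met within $\epsilon\le1/2$ with backlog at most $C\epsilon^{-(k+2)}\log(1/\epsilon)$.*

*Proof.* See Appendix C. ∎

### A. A Throughput Optimal Policy

Consider a CRW with $k$ monitored buffers. The controller knows $\bar B$, as MaxWeight does, and observes $A(t)$ and $B(t)$ after each slot. It does not know the arrival law. We assume the following.

(A1) Some convex combination of the vectors $\bar Bu+\alpha$ is strictly negative in every coordinate.

(A2) From every state, some control sequence reaches the empty state with positive probability.

The policy has parameters $T$ and $\sigma$. It runs in frames and maintains a vector $Z\in\mathbb N_0^m$, which is zero when a frame starts. A frame has two phases.

1. *Planned phase, $T$ slots.* For a monitored buffer, $Z_i=Q_i$. For any other buffer, $Z_i$ is the positive part of its net input $\sum(BU+A)_i$ since the frame started. The controller follows a $T$-slot rule that minimizes (2), with $Z(T)$ in place of $Q(T)$, under the empirical law of the pairs $(A,B)$ seen before the frame. The rule is arbitrary in the first frame and in states that this law cannot produce.
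2. *Recovery phase, until $Z=0$.* The vector $Z$ is updated by (1). With probability $1/(1+\|Z\|)$, the control is chosen uniformly at random. Otherwise it minimizes $\langle Z,\bar Bu\rangle$.

**Theorem 3.** *Under (A1) and (A2), this policy has $\sup_t\mathbb E\|Q(t)\|\le CT$ for every target $\sigma$. If, in addition, the monitored buffers are steerable and $\sigma$ is feasible, then it meets $\sigma$ within $C\epsilon_T$. The constant depends on the network and its statistics, but not on $T$ or $\sigma$.*

*Proof.* See Appendix C. ∎

The first assertion is throughput optimality, and it holds even for an infeasible target. The exponent in $\epsilon_T$ involves $k$ and not $m$, although the linear program solved in each frame has $O(T^{m+1})$ variables.

## V. Lower Bounds on the Backlog

**Theorem 4.** *For every $k\ge6$, there are $c,\epsilon_0>0$ with the following property. For each $0<\epsilon<\epsilon_0$, there is a CRW with $k$ buffers and $d=2$, $K=5$, $L=1$, together with a feasible target, such that every policy meeting the target within $\epsilon$ has backlog at least $c\,\epsilon^{-(k-4)}$.*

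*Proof.* See Appendix D. ∎

These networks depend on $\epsilon$ through a single probability, and the constants of Theorem 2 are the same for all of them. The best exponent in Theorem 2 therefore lies between $k-4$ and $k+2$.

### A. Example: A Chain That Is Not Steerable

A *chain* has nodes $1,\dots,n$, and node $j$ holds two buffers $x_j,y_j$. For $0\le j\le n$, the control $u_j$ moves two packets from $x_l$ to $y_l$ at every node $l>j$. If $j\ge1$, it also moves two packets from $y_j$ to $x_j$.

In this example, $u_j$ does nothing unless all these packets are present. We speak of a $u_j$-slot only if they are. Each buffer has two further controls:

- A *drain* removes one of its packets, if there is one.
- A *fill* adds a packet with probability $1/3$. Otherwise it removes a packet from the same node, if there is one.

Every state can be reached from every other, and any state $x$ can be emptied in $\|x\|$ slots.

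A slot is a *fault* unless, for some $j$, it is a $u_j$-slot in which all nodes $l<j$ are empty. The two service events are "fault" and "not a $u_0$-slot".

**Theorem 5.** *Let $n\ge3$. The target $(0,1-2^{-n})$ is feasible in this system. There is $c>0$ such that, for small $\epsilon$, meeting it within $\epsilon$ requires backlog at least $c\exp_2^{(n-2)}(c/\epsilon)$, where $\exp_2^{(r)}$ is the $r$-fold iterate of $x\mapsto2^x$.*

*Proof.* See Appendix E. ∎

## VI. Applications

### A. Application I: Multimedia Networks

The queue outage of [2] counts the slots in which an application buffer lies outside a window $[Q^{(1)},Q^{(2)}]$. Underflow and overflow are service events once $K>Q^{(2)}$. If playout is modeled as a controlled link, a stall is a service event as well.

Proposition 1 covers multihop routing networks with the following properties:

- Every buffer lies on a route from a source to an exit.
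- Any single arrival or single packet transmission can be the only movement in a slot.
- The traffic is carried by a flow that is positive on every link and lies in the interior of the link rate region.

Indeed, changing the flow slightly along a path from buffer $i$ to an exit produces a drift of either sign in coordinate $i$ alone, which gives (S1). Forwarding one packet from a source to $i$, or from $i$ to an exit, gives (S2).

Theorem 2 thus determines the achievable outage frequencies of such networks to any accuracy, with $k=m$. Under the law (1) and the assumptions of Theorem 3, only the application buffers count towards $k$.

### B. Application II: Energy Efficient Control

As in [2], let a node be *awake* unless all its buffers are empty. Consider a chain with $n\ge2$ nodes under the law (1). Thus $u_j$ always adds two packets to each receiving buffer and removes up to two from each sending buffer.

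Add a source buffer with Bernoulli arrivals of rate $\alpha=2^{-n-1}$, from which $u_0$ removes one packet. The remaining controls are idling, removing one packet from some $x_j$ (a *flush*), and adding one packet to some $x_j$ or $y_j$. One control is used per slot. The *energy* of a policy is the upper limit of the time-averaged expected number of awake chain nodes.

**Theorem 6.** *This network satisfies (A1) and (A2), and its $k=2n$ chain buffers are steerable. The infimum of the energy over stable policies is $1-2^{-n}$. For $0<\epsilon\le\alpha/4$, every stable policy with energy at most $1-2^{-n}+\epsilon$ has backlog at least $\alpha\,(\alpha/(4\epsilon))^{n-1}$.*

*Proof.* See Appendix E. ∎

The bound holds for all stable policies, so no choice of cost function avoids it.

## VII. Conclusions

In steerable systems with bounded increments, every feasible set of service constraints can be approached with polynomial backlog. In the worst case, each additional constrained buffer costs one further power of $1/\epsilon$. We have not determined the additive constant in the exponent. For a fixed network and target, our bounds leave the range from $k/2-1$ to $k+2$. Unbounded arrivals, such as Poisson arrivals, are not covered.

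## Appendix A: Proof of Proposition 1

There are finitely many transition probabilities. Hence, by (S2), any state at bounded distance can be hit in bounded time with probability bounded below. By (S1), there is $\eta\in(0,1]$ such that every vector in $\{\pm\eta\}^k$ is the mean increment of a randomized control while all buffers are at least $K$. Let $R$ be a large multiple of $2K$, and call a state *deep* if all buffers are at least $R$.

*Step 1. A deep state can be reached from anywhere in expected time $CR$, with $C$ independent of $R$.* Choose $K'$ so that, with probability at least $1/2$, the walk with mean $\eta\mathbf 1$ never falls more than $K'$ below its starting point in any coordinate. Try to raise all buffers by $K+K'$. On success, use the control with mean $\eta\mathbf 1$ until the state is deep or some buffer is below $K$. An attempt takes expected time $O(R)$ and succeeds with probability bounded below independently of $R$. Repeat until success.

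*Step 2.* Put $y'=y+2R\mathbf 1$. From a deep state $x$ with $\|x-y'\|_\infty>R$, use for $s=R/(2K)$ slots the control whose mean is $\eta$ where $x_i\le y_i'$ and $-\eta$ elsewhere. All buffers stay at least $K$.

By Chebyshev's inequality, with probability $1-O(1/R)$ every coordinate moves in its intended direction by an amount between $\eta s/2$ and $R/2$. In that case the state is again deep, and its $l_\infty$ distance to $y'$ has fallen by at least $\eta s/2$. Otherwise apply Step 1, after which the distance has grown by $O(R)$ in expectation.

For large fixed $R$, such a round has bounded expected length and lowers the distance by at least $\eta s/4$ in expectation. So the distance falls to at most $R$ in expected time $C(1+\|x-y\|)$. From there, try to hit $y$ using (S2). A failure leaves the state at bounded distance from $y$, and we start again. For $x\ne y$, the total expected time is at most $C\|x-y\|$. ∎

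## Appendix B: Proof of Theorem 1

Append the clock $t$ to $X(t)$ as a last coordinate, and increase $K$ by one. The state now has $p=k+d+1$ coordinates. Fix a policy and a horizon $N\ge3$, and put $\Lambda=\log N$.

For $I\subseteq\{1,\dots,k\}$, the *$I$-system* has as its states all $x\in\mathbb R^p$ with $x_i\in\mathbb N_0$ for $i\in I$. Its increment law is that of the true system, with the pattern entries outside $I$ set to $K$.

For $x,y\in\mathbb R^p$, a *plan* from $x$ to $y$ starts at $x$ and controls the $I$-system for a nonrandom number of slots. Before each slot, it shifts the current point to a state of the $I$-system of its choice. At the end, it shifts the point to $y$. All choices are non-anticipating and may be randomized. The *cost* of a plan is the expected total norm of its shifts. Let $D_I(x,y)$ be the infimal cost.

**Lemma 1.**

*(a) $D_I(x,y)\le\|x-y\|$, and $D_I$ satisfies the triangle inequality.*

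*(b) $D_I(x+v,y+v)=D_I(x,y)$ if $v_i=0$ for all $i\in I$.*

*(c) If $i\in I$ and $x_i\ge K(y_p-x_p)$, then $D_I(x,y)\le(2K+1)D_{I\setminus\{i\}}(x,y)+2K+2$.*

*Proof.* Parts (a) and (b) follow from the definition. For (c), take a plan in the $(I\setminus\{i\})$-system with $n$ slots and cost $\gamma$. The clock coordinate gives $|n-(y_p-x_p)|\le\gamma$. So we can raise $x_i$ by some $h\le K\gamma+K+1$ to an integer that is at least $K(n+1)$.

Run the plan from there, postponing all its shifts of coordinate $i$ to the end. This coordinate stays at least $K$, so the increments have the same law in the $I$-system. The cost is at most $\gamma+2h$. ∎

We say that $I$ *covers* $[a,b]$ on a sample path if $Q_i(t)\ge K$ for all $i\notin I$ and $a\le t<b$. The next lemma shows that every part of a typical path can be reproduced deliberately at small cost.

**Lemma 2.** *With probability at least $1-1/N$, for all $0\le a<b\le N$ and all $I$ covering $[a,b]$,*
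$$D_I(X(a),X(b))\le C\sqrt{(b-a)\Lambda}. \tag{3}$$

*Proof.* Consider the events $\mathcal E=\{X(a)=x,\ X(b)=y,\ I\text{ covers }[a,b]\}$. There are at most $N^22^k(2KN+1)^{2p}\le N^{c}$ nonempty ones, with $c=c(k,d,K)$. Those of probability below $N^{-c-1}$ have total probability at most $1/N$. It therefore suffices to bound $D_I(x,y)$ when $\Pr\{\mathcal E\}\ge N^{-c-1}$.

Let $P$ be the law of $(X(a),U(a),\dots,U(b-1),X(b))$, and let $\tilde P$ be $P$ conditioned on $\mathcal E$. Let $P_t$ and $\tilde P_t$ be the respective conditional laws of $X(t+1)$ given the earlier terms of this sequence. Then $P_t$ is the transition law of the true system. On histories possible under $\tilde P$, it is also the transition law of the $I$-system. The chain rule for relative entropy gives
$$\sum_{t=a}^{b-1}\tilde{\mathbb E}\,\mathrm{KL}(\tilde P_t\,\|\,P_t)\le\mathrm{KL}(\tilde P\,\|\,P)\le(c+1)\Lambda .$$

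Define a plan as follows. Draw each control from its conditional law under $\tilde P$. The system moves to a state with law $P_t$. Use a maximal coupling to draw a state with law $\tilde P_t$, and shift to it.

The resulting path has law $\tilde P$, so it ends at $y$. Each shift has norm at most $2K$. By Pinsker's inequality, it is nonzero with conditional probability at most $\sqrt{\mathrm{KL}(\tilde P_t\|P_t)/2}$. By the Cauchy–Schwarz inequality, the cost is at most $2K\sqrt{(b-a)(c+1)\Lambda/2}$. ∎

Call a path *typical* if it satisfies the conclusion of Lemma 2. Put $e_r(n)=n(\Lambda/n)^{1/(r+2)}$. This function increases in $n$ and is at least $1$ for $n\ge1$.

**Lemma 3.** *On a typical path, let $I$ cover $[a,b]$, with $|I|=r$ and $n=b-a\ge1$. Then, for all $\lambda\in[0,1]$,*
$$D_I(\lambda X(a),\lambda X(b))\le C\,e_r(n).$$

*Proof.* We use induction on $r$. The argument includes the base case $r=0$.

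If $n\le\Lambda$, Lemma 1(a) gives the bound $Kn\le Ke_r(n)$. So let $n>\Lambda$, and put $\ell=\lceil e_r(n)\rceil$. Then $\sqrt{n\Lambda}\le\ell\le n$, and it suffices to prove the bound $C\ell$.

Call an integer time $t\in[a,b]$ *low* if $Q_i(t)<K(\ell+1)$ for all $i\in I$. A *stretch* is a subinterval $[a',b']$ with integer endpoints and no low time in its interior.

*Step 1. For every stretch and every $\theta\in[0,1]$,*
$$D_I(\theta X(a'),\theta X(b'))\le C\ell. \tag{4}$$
The first slot of the stretch contributes at most $K$. If $r=0$, every time is low, so there are no further slots.

If $r\ge1$, divide the remaining slots into at most $2n/\ell$ blocks of length at most $\ell$. A block begins at a time $t$ that is not low, so $Q_i(t)\ge K(\ell+1)$ for some $i\in I$. Hence $I\setminus\{i\}$ covers the block, and the scaled endpoints satisfy the hypothesis of Lemma 1(c). By induction, the block contributes at most $Ce_{r-1}(\ell)$. Since $\Lambda/\ell\le(\Lambda/n)^{(r+1)/(r+2)}$, the sum over the blocks is at most
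$$Cn(\Lambda/\ell)^{1/(r+1)}\le Cn(\Lambda/n)^{1/(r+2)}\le C\ell .$$

*Step 2.* If there is at most one low time, then $[a,b]$ consists of at most two stretches, and (4) finishes the proof. Otherwise, let $t_0<\dots<t_M$ be the low times. The intervals $[a,t_0]$ and $[t_M,b]$ are handled by (4), so it remains to connect $\lambda X(t_0)$ to $\lambda X(t_M)$.

Define $v:[0,M]\to\mathbb R^p$ by $v=X(t_j)-X(t_{j-1})$ on $(j-1,j)$. Apply Fact 1 to the normalized positive and negative parts of the coordinates of $v$, omitting those that vanish. We obtain at most $2p$ disjoint intervals over whose union $v$ integrates to $\lambda(X(t_M)-X(t_0))$.

Each interval consists of at most one run of whole unit cells and at most two partial cells. To a run from $j$ to $j'$, assign the pair $(X(t_j),X(t_{j'}))$. To a part of length $\theta$ of the cell $(j-1,j)$, assign the pair $(\theta X(t_{j-1}),\theta X(t_j))$. This gives at most $6p$ pairs $(x^s,y^s)$ with
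$$\sum_s(y^s-x^s)=\lambda\big(X(t_M)-X(t_0)\big). \tag{5}$$
Each pair has $D_I(x^s,y^s)\le C\ell$, by (3) for runs and by (4) for partial cells.

Let $\pi$ be the map that sets the coordinates in $I$ to zero. Since the times $t_j$ are low, $\pi$ moves each of the points $x^s$, $y^s$, $\lambda X(t_0)$ and $\lambda X(t_M)$ by at most $kK(\ell+1)$. In particular, $D_I(\pi x^s,\pi y^s)\le C\ell$.

By Lemma 1(b), the projected pairs can be translated and joined end to end, starting at $\pi\lambda X(t_0)$. By (5), they end at $\pi\lambda X(t_M)$. The triangle inequality completes the proof. ∎

*Proof of Theorem 1.* First let $T\le N\le2T$ and $\lambda=T/N$. The new policy privately draws a sample path $X$ of the old one and puts $y=\lambda X(N)$. If the path is typical, Lemma 3 with $I=\{1,\dots,k\}$ provides a plan from $0$ to $y$ whose total shift $\Gamma$ satisfies $\mathbb E\Gamma\le Ce_k(N)\le CT\epsilon_T$.

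The policy executes this plan. Before each slot of the plan, it steers the real buffers to the levels that the plan prescribes. It omits the shifts of the other coordinates and the final shift. The total steering time $\Theta$ satisfies $\mathbb E\Theta\le L\,\mathbb E\Gamma$. After the execution ends, at a time $\tau$, the policy acts arbitrarily.

The point $y$ is the sum of the plan's increments and shifts. The state $X'(\tau)$ is the sum of the same increments and those of the steering slots. Hence $\|X'(\tau)-y\|\le\Gamma+K\Theta$. The clock coordinate of $y$ is $T$, so $|\tau-T|$ obeys the same bound. Therefore
$$\|X'(T)-y\|\le(K+1)(\Gamma+K\Theta).$$
For an atypical path, the policy acts arbitrarily, which adds at most $2K/N$ to the normalized error. This proves the theorem for $N\le2T$.

For general $N$, choose $j$ with $2^jT\le N<2^{j+1}T$, and pass through the horizons $2^jT,2^{j-1}T,\dots,T$. Composing the couplings gives a total error of at most
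$$C\sum_{i\ge0}\epsilon_{2^iT}\le C\epsilon_T\sum_{i\ge0}\big((1+i)2^{-i}\big)^{1/(k+2)}\le C\epsilon_T .\qquad∎$$

## Appendix C: Proofs of Theorems 2 and 3

*Theorem 2(a).* Take a policy that meets $\sigma$ within $\epsilon$. At horizon $N$, its objective value in (2) is at most $d\epsilon+o(1)$. Passing to the policy of Theorem 1 changes this value by at most $C\epsilon_T$. Let $N\to\infty$ and then $\epsilon\to0$.

*Theorem 2(b).* Let $W(x)$ be the minimal expected time to empty the buffers from $x$. Then $\|x\|/K\le W(x)\le L\|x\|$, and $W$ is $L$-Lipschitz by steerability. By the Bellman equation, at each $x\ne0$ some control gives $W$ the drift $-1$.

In each frame, run a minimizer of (2) for $T$ slots, and then use these controls until the buffers are empty. The second phase has expected length at most $LTJ_T(\sigma)$. Event $j$ therefore occurs at most
$$T\big(\sigma_j+(1+L)J_T(\sigma)\big) \tag{6}$$
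times per frame in expectation. The first $t$ slots lie within the first $\lceil t/T\rceil$ frames, which gives the service bound.

Whenever $W(Q(t))>LKT$, the system is in the second phase. Fact 2 then gives $\sup_t\mathbb E\|Q(t)\|\le CT$. The last assertion of the theorem follows by taking $T$ of order $\epsilon^{-(k+2)}\log(1/\epsilon)$. ∎

*Theorem 3.* Take $K$ so large that $\|B(t)u\|+\|A(t)\|+d\le K$ always.

*Recovery.* Squaring (1) gives
$$\|Z(t+1)\|_2^2\le\|Z(t)\|_2^2+2\langle Z(t),B(t+1)U(t)+A(t+1)\rangle+C.$$
By (A1), the minimizing control makes the conditional mean of the inner product at most $-\eta\|Z(t)\|_2$, for some $\eta>0$. The random controls add at most a constant. By concavity of the square root, $\|Z\|_2$ has drift at most $-\eta/2$ outside a finite set.

By (A2) and the random controls, $Z$ reaches $0$ from this set in bounded time with probability bounded below. So recovery from $z$ takes expected time at most $L_0\|z\|$, for some constant $L_0$.

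*Backlog.* In the planned phase, $\|Z\|\le KT$. Fact 2 therefore gives $\sup_t\mathbb E\|Z(t)\|\le CT$. Monitored buffers always have $Q_i=Z_i$. We claim that the others satisfy $Q_i\le b+Z_i$, where $b=K(T+1)$.

Suppose that $Q_i\le b$ when a frame starts. By (1),
$$Q_i(t+1)\le\max\{Q_i(t)+(BU+A)_i,\ K\}.$$
Iterating this proves the claim during the planned phase. Recovery preserves it, since $[b+z]^+\le b+[z]^+$. So $Q_i\le b$ again when the frame ends.

*Service.* Append the net inputs of the unmonitored buffers, as further counters, to the system of the $k$ monitored buffers. The net input of buffer $i$ up to time $N$ is at most $Q_i(N)$. The proof of Theorem 2(a) therefore shows that the planning objective has a minimum $J^*\le C\epsilon_T$ under the true law.

For every $T$-slot rule, the objective values under the true and the empirical law differ by at most $CT$ times the total variation distance between these laws. This distance tends to zero almost surely. The true objective values $J^{(n)}$ of the rules used in frames $n=1,2,\dots$ are bounded, so $\mathbb EJ^{(n)}\to J^*$. Now apply (6) to each frame, with $L_0$ and $\mathbb EJ^{(n)}$ in place of $L$ and $J_T(\sigma)$. ∎

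## Appendix D: Proof of Theorem 4

*The network.* Let $n=k-4$ and $0<\delta\le1/4$. The buffers are $x_{-1},x_0,\dots,x_{n-1}$ and $w_0,w_1,w_2$. Indices of $w$, and all congruences, are taken modulo $3$. We set $A\equiv0$, so packets are created by the controls. One of the following controls is used in each slot, where $1\le j\le n$.

- A *unit control* adds one packet to, or removes one from, any chosen buffer. Hence $L=1$.
- $F_j$ adds a packet to each of $x_{j-2}$ and $w_j$. If $j<n$, it removes one from $x_j$.
- $R_j$ removes a packet from each of $x_{j-2}$ and $w_j$. With probability $1-\delta$, it adds one to $x_j$, provided $j<n$. With the remaining probability $\delta$, it adds one to $x_{j-1}$, provided $j\ge2$.

A slot that uses $F_j$ or $R_j$ has *level* $j$. It is *clean* if the following hold at its start.

1. Every buffer from which it removes a packet is nonempty.
2. We have $w_l=0$ for $l\not\equiv j$, and $x_i=0$ for $i<j-2$.
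3. If the control is $F_j$, then $x_{j-1}=0$. If it is $R_1$, then $x_0>0$.

All other slots, including those with unit controls, are *faults*. The service events are "fault" and "$U\ne F_1$". The target is $(0,1-1/(2n))$.

*Feasibility.* Let $h\ge2$ be an integer and $h_j=2h^j$. A level-$j$ *batch* of size $s$ applies $F_j$ $s$ times and then $R_j$ $s$ times. For $j=1$, unit controls add a packet to $x_0$ between the two halves and remove it at the end. For $j\ge2$, the batch ends by *clearing* $x_{j-1}$.

To clear $x_j$, run level-$j$ batches of size $x_j$ as long as $x_j\ge h_j$, and then remove the remaining packets by unit controls. The policy repeats level-$n$ batches of size $h_n$.

Each level-$j$ batch starts with all $w_l$ and all $x_i$, $i<j$, empty. So all slots that use $F_j$ or $R_j$ are clean. The state is bounded, and batches have finite expected duration. Apart from its sub-batches, a level-$j$ batch has at most $h_{j-1}$ faults and at least $h_j$ clean slots. The fault frequency is therefore at most $1/h$.

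Let $f_j$ be the common frequency of $F_j$ and $R_j$. Flow balance at $x_j$ gives $\delta|f_{j+1}-f_j|\le1/h$ for $1\le j<n$. Also $1-1/h\le2\sum_jf_j\le1$. Hence $f_1\to1/(2n)$ as $h\to\infty$, and the target is feasible.

*New coordinates.* For $1\le j\le n$, put
$$z_j=\min\Big\{x_{j-2},\ \Big[w_j-\sum_{1\le l<j,\ l\equiv j}x_{l-2}\Big]^+\Big\},$$
and let $z_{n+1}=0$. A clean $F_j$ raises $z_j$ by one, and a clean $R_j$ lowers it by one. Neither changes any other $z_l$:

- If $l\not\equiv j$, then $w_l=0$, so $z_l=0$ before and after the slot.
- If $l\equiv j$ and $l<j$, then $x_{l-2}=0$, so again $z_l=0$.
- If $l\equiv j$ and $l>j$, then the changes of $w_j$ and $x_{j-2}$ cancel.

For $1\le j<n$, put
$$M_j=(x_j-z_{j+2})+(1-\delta)z_j+\delta z_{j+1}.$$
Since $z_{j+2}\le x_j$, we have $M_j\ge\frac34z_j$.

A clean level-$j$ slot changes only $M_j$ and $M_{j-1}$, as far as these are defined. Under $R_j$, both changes have mean zero and second moment at most $\delta$. Under $F_j$, $M_j$ falls by $\delta$ and $M_{j-1}$ rises by $\delta$. Before a clean $F_j$, we have $M_{j-1}=\delta z_j$.

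*First potential.* Let $b_j=(4\delta)^{-j}$. Define $\varphi_j$ by $\varphi_j(0)=0$ and $\varphi_j'(s)=\min\{1,[s/b_j-1]^+\}$, and put
$$H=\sum_{j=1}^{n-1}\varphi_j(M_j)\ge0.$$
Each $\varphi_j'$ is $4\delta$-Lipschitz. In a clean slot, the drift of $H$ therefore exceeds its first-order term by at most $4\delta^2$. The first-order terms are as follows.

- For $R_j$, the term is zero.
- For $F_j$ with $1<j<n$, it is $\delta[\varphi_{j-1}'(\delta z_j)-\varphi_j'(M_j)]\le0$. Indeed, if $\varphi_{j-1}'(\delta z_j)>0$, then $z_j>4b_j$, so $\varphi_j'(M_j)=1$.
- For $F_n$, it is at most $\delta\,\mathbb I\{z_n>4b_n\}$.
- For $F_1$, it is at most $-\delta\,\mathbb I\{z_1>1/\delta\}$.

Each $M_j$ is $3$-Lipschitz, so a fault changes $H$ by at most $9n$.

Take any policy, and consider expected frequencies over the first $N$ slots. Let $f$ be the frequency of faults, and let $\rho$ be that of slots with $\|Q\|>4b_n$. Let $g_+$ and $g_-$ be the frequencies of clean $F_1$-slots with $z_1>1/\delta$ and with $z_1\le1/\delta$, respectively. Since $H$ starts at $0$ and is nonnegative, summing its drift gives
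$$g_+\le\rho+4\delta+9nf/\delta .$$

*Second potential.* Let $G=\min\{z_1,1+1/\delta\}\,\mathbb I\{x_0=0\}$, which lies in $[0,2/\delta]$. A slot counted by $g_-$ raises $G$ by one. No clean slot lowers $G$, because $x_0>0$ before and after a clean $R_1$, and $z_1=0$ before and after a clean slot of level $j\ge2$. Hence $g_-\le2f/\delta+o(1)$.

*Conclusion.* If the policy meets the target within $\epsilon$, then
$$\frac1{2n}-\epsilon-o(1)\le f+g_++g_-\le\rho+4\delta+\frac{(9n+3)\epsilon}\delta+o(1).$$
Choose $\delta=8n(9n+3)\epsilon$. For small $\epsilon$, we obtain $\rho\ge1/(4n)-o(1)$. The backlog is therefore at least $b_n/n=c\,\epsilon^{-n}$. ∎

## Appendix E: Proofs of Theorems 5 and 6

Both proofs use the same counting inequality. Consider the first $N$ slots of a path, and let $N_j$ be the number of $u_j$-slots. A *busy period* of node $j$ is a maximal run of consecutive slots after each of which the node is nonempty. Define the following counts.

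- $P_j(\ell)$ is the number of busy periods of node $j$ in which $y_j$ reaches $\ell$.
- $G_j$ is the number of slots in busy periods of node $j$ that lower $y_{j+1}$.
- $V_j(\ell)$ is the number of $u_0$-slots after which $y_j\ge\ell$.

Suppose that a busy period of node $j$ contains $s$ slots of $u_0$ and $g$ slots that lower $y_{j+1}$. After the $i$-th of these $u_0$-slots, $y_{j+1}\ge2(i-g)$. So at least $s-g-\ell'/2$ of them count towards $V_{j+1}(\ell')$.

Sum this over the periods counted by $P_j(\ell)$, which contain all slots counted by $V_j(\ell)$. Since $V_1(2)=N_0$, iteration gives, for $\ell_1=2$ and any positive $\ell_2,\dots,\ell_n$,
$$V_n(\ell_n)\ge N_0-\sum_{j=1}^{n-1}\Big(G_j+\tfrac12\ell_{j+1}P_j(\ell_j)\Big). \tag{7}$$

*Theorem 5, feasibility.* Let the procedure $\Pi_0$ be a single $u_0$-slot. Let $\nu_j$ be the total number of slots of $u_0,\dots,u_j$ in $\Pi_j$. For $j\ge1$, the procedure $\Pi_j$ consists of three steps.

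1. Fill $x_j$ to $2\nu_{j-1}$ packets. This takes finite expected time.
2. Repeat $h_j$ times: run $\Pi_{j-1}$, and then apply $u_j$ for $\nu_{j-1}$ slots.
3. Drain $x_j$.

Each $\Pi_j$ starts and ends with nodes $1,\dots,j$ empty. Within $\Pi_n$, only fills and drains are faults. Choose $h_1,h_2,\dots$ successively large and repeat $\Pi_n$. The fault frequency then becomes arbitrarily small. Since $\nu_j=2h_j\nu_{j-1}$, a fraction $2^{-n}$ of the other slots are $u_0$-slots.

*Theorem 5, lower bound.* Let $\Phi$ be the number of faults. Every slot counted by $G_j$ is a fault. Every busy period begins with a fault that leaves one packet at the node. Until the node is empty again, $2^{x_j+y_j}$ is a supermartingale. Hence $\mathbb EP_j(\ell)\le2^{1-\ell}\,\mathbb E\Phi$.

Put $h=2^{-n}/(8n\epsilon)$, which is at least $1$ for small $\epsilon$, and let $\ell_{j+1}=h2^{\ell_j}$. For a policy that meets the target within $\epsilon$, (7) gives
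$$\mathbb EV_n(\ell_n)\ge\big(2^{-n}-\epsilon-2nh\epsilon\big)N-o(N)\ge2^{-n-1}N-o(N).$$
The backlog is thus at least $2^{-n-1}\ell_n$. Since $\ell_2=4h$ and $\ell_{j+1}\ge2^{\ell_j}$, the claim follows. ∎

*Theorem 6, assumptions.* Additions and flushes realize all unit moves of the chain buffers except lowering $y_j$. To lower $y_j$ by one, add a packet to it, apply $u_j$, and undo the effects on $x_j$ and on the nodes $l>j$. By downward induction on $j$, this takes boundedly many slots. So the chain buffers are steerable. Condition (A2) follows, because a slot without arrivals has positive probability.

For (A1), give $u_0$ a weight slightly above $\alpha$, and give each $u_j$ slightly more than the total weight of $u_0,\dots,u_{j-1}$. These weights sum to about $2^n\alpha=1/2$. Distribute the rest evenly over the flushes.

*Theorem 6, lower bounds.* Node $j$ is awake after every slot of $u_0,\dots,u_j$. Let $W_j$ be the number of other slots after which it is awake, and let $W=\sum_jW_j$. The total awake time is $\sum_{j=1}^n(N_0+\dots+N_j)+W$.

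Stability of the source and of $y_j$ gives
$$\mathbb EN_0\ge\alpha N-o(N),\qquad \mathbb EN_j\ge\mathbb E(N_0+\dots+N_{j-1})-o(N).$$
Hence $\mathbb E(N_0+\dots+N_j)\ge2^j\alpha N-o(N)$. The energy is therefore at least $\alpha\sum_{j=1}^n2^j=1-2^{-n}$. If it exceeds this value by at most $\epsilon$, then $\mathbb EW\le\epsilon N+o(N)$.

Only $u_{j+1}$ lowers $y_{j+1}$, so $G_j\le W_j$. Only a flush lowers $x_j+y_j$. So a completed busy period in which $y_j$ reaches $\ell\ge2$ contains at least $\ell-1\ge\ell/2$ flushes. This gives $P_j(\ell)\le2W_j/\ell+1$.

With $h=\alpha/(4\epsilon)\ge1$ and $\ell_j=2h^{j-1}$, inequality (7) yields
$$\mathbb EV_n(\ell_n)\ge\big(\alpha-(1+h)\epsilon\big)N-o(N)\ge\alpha N/2-o(N).$$
The backlog is therefore at least $\alpha h^{n-1}$.

*Theorem 6, achievability.* Define $\Pi_j$ as above, but omit the filling step, use flushes as drains, and take all $h_j$ equal to a large integer $h$. Then $\Pi_n$ contains $h^n$ slots of $u_0$, $2^{j-1}h^n$ slots of $u_j$ for $j\ge1$, and $O(h^{n-1})$ flushes. Node $j$ is awake only during $\Pi_j$, which uses only $u_0,\dots,u_j$ and flushes.

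Start $\Pi_n$ whenever no run is in progress and the source holds at least $h^n$ packets, and idle between runs. A run serves $h^n$ source packets, while $h^n/2+O(h^{n-1})$ arrive on average. For large $h$, the policy is therefore stable, and runs occur at rate $\alpha/h^n$. Its energy is $1-2^{-n}+O(1/h)$. ∎
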